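# A short proof that communicating a sum can require a prescribed finite set of characteristics

Claude

*Autonomous unpublished manuscript*

*Abstract*—Rai, Dey and Karandikar proved that every finite set of primes is the set of characteristics over which some directed acyclic network can deliver the sum of its sources to all its terminals by linear coding at rate one. We give a proof without linear algebra. It compares two inputs to their network, and its only tool is that a map of a finite set onto itself is one-to-one. The argument pares down and extends one that Ramamoorthy and Langberg gave for three sources. It covers every block length, non-linear codes, and sums in any finite commutative monoid. It also shows that any nonempty finite set of characteristics can be obtained, at rate one, with only four terminals.

## I. INTRODUCTION

Ahlswede et al. [1] determined the multicast capacity of a network whose nodes may combine the symbols they receive, and Li et al. [2] attained it with linear codes. For more general demands, the characteristic of the alphabet field matters. Dougherty et al. [3] showed that the characteristics over which a network is scalar linearly solvable can form any finite or cofinite set of primes.

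Ramamoorthy [4] studied networks in which every terminal demands the sum of the sources. With at most two sources or at most two terminals, a path from each source to each terminal suffices. Rai, Dey and Karandikar [5] then constructed networks $\mathcal{S}_m$ that are linearly solvable exactly when the characteristic divides $m-2$, and so realized every finite set of primes (see also [6]). Their proof assigns coding matrices to the network and expands the output of each terminal. Comparing coefficients gives five families of matrix identities, from which the matrices are eliminated.

Two other methods have been applied to such networks. The first is counting. Rai, Dey and Shenvi [7] found the capacity of $\mathcal{S}_3$ by showing that a small cut determines all the messages. Das and Rai [8] and Tripathy and Ramamoorthy [9] obtained characteristic-dependent bounds for larger families by recovering partial sums from the bottleneck edges. The family in [9] contains $\mathcal{S}_m$, and the analysis there allows non-linear codes, so we do not claim the non-linear extension over finite fields as new.

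The second method is the closest to ours. Ramamoorthy and Langberg [10, Section V] proved that $\mathcal{S}_3$ has no solution, which is the case of the empty set of primes. They used entropy to put the value on each bottleneck in one-to-one correspondence with a partial sum, and then exhibited two inputs that one terminal cannot distinguish.

We take the network from [5] and the idea of two indistinguishable inputs from [10]. Our observation is that a single property of the bottlenecks gives the whole theorem: when one of the two sources of a bottleneck holds zero, exchanging their messages does not change what it carries. The resulting proof needs no coding matrices, entropies or counting of cuts, and its network argument does not even use subtraction. Since the property is local, it can also be enforced on arbitrarily many bottlenecks by just three terminals.

Section II fixes the model. Section III gives the proof, followed by the extensions to monoids and to four terminals. Section IV discusses the scope of the argument. None of the proofs relies on a cited result.

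## II. SYSTEM MODEL

A network is a finite directed acyclic graph with designated sources and terminals. Sources have no incoming edges. Fix a finite field $\mathbb{F}_q$ and a block length $N\ge 1$, and put $A=\mathbb{F}_q^N$. Each source holds a message in $A$, and the list of these messages is called the *input*. All edges have unit capacity and all codes have rate one, so each edge carries one element of $A$.

A *code* assigns a function to each edge and each terminal. An edge leaving a source carries a function of that source's message. Any other edge carries a function of the values entering its tail. A terminal outputs an element of $A$ as a function of the values entering it.

The code is a *solution* if, for every input, every terminal outputs the sum of all the messages. It is *linear* if all its functions are $\mathbb{F}_q$-linear. This is the vector linear coding of [5], and $N=1$ is scalar linear coding. For a positive integer $k$, we write $ka$ for the sum of $k$ copies of $a\in A$.

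## III. RESULTS

A *bottleneck* from two sources $s,s'$ to two terminals $t,t'$ is an edge $(u,v)$ between two new nodes, attached as in Fig. 1.

```
s  ──┐             ┌──> t
     ├──> u ──> v ─┤
s' ──┘             └──> t'
```

Fig. 1. A bottleneck, with the four edges $(s,u)$, $(s',u)$, $(v,t)$, $(v,t')$

For $m\ge3$, the network $\mathcal{S}_m$ of [5] has sources $s_1,\dots,s_m$ and terminals $t_1,\dots,t_m$. For each $i<m$ it has

- a bottleneck from $s_i,s_m$ to $t_i,t_m$, and
- a direct edge to $t_i$ from every source other than $s_i$ and $s_m$.

The following statement contains the main theorem of [5].

*Theorem 1:* Let $\mathcal{P}$ be a finite set of primes, and let $m=2+\prod_{p\in\mathcal{P}}p$, where the empty product is $1$. If the characteristic of $\mathbb{F}_q$ lies in $\mathcal{P}$, then $\mathcal{S}_m$ has a linear solution of every block length. Otherwise it has no solution of any block length, linear or not.

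**Proof:** The characteristic lies in $\mathcal{P}$ exactly when it divides $m-2$, that is, exactly when

$$(m-1)a=a\quad\text{for all } a\in A. \tag{1}$$

Suppose that there is a solution. For $i<m$, let $f_i(x,y)$ be the value on the $i$th bottleneck when $s_i$ holds $x$ and $s_m$ holds $y$. When all the other sources hold $0$, the output of $t_i$ is a function $g_i:A\to A$ of the value on this bottleneck alone, and

$$g_i(f_i(a,0))=a=g_i(f_i(0,a))\quad\text{for all } a\in A. \tag{2}$$

So $g_i$ is onto. As $A$ is finite, $g_i$ is one-to-one, and therefore

$$f_i(a,0)=f_i(0,a). \tag{3}$$

Thus the inputs $(a,\dots,a,0)$ and $(0,\dots,0,a)$ put the same value on each bottleneck. The terminal $t_m$ is fed only by the bottlenecks, so these two inputs must have the same sum. This is (1).

Conversely, assume (1). Let each source $s_j$ send its message $X_j$, and let every other node send or output the sum of what it receives. This code is linear. Each $t_i$ with $i<m$ outputs $X_1+\dots+X_m$. The terminal $t_m$ outputs $X_1+\dots+X_{m-1}+(m-1)X_m$, which is the same by (1). □

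This completes the proof of the theorem of [5]. The remaining results reuse the same argument.

The definition of a solution makes sense whenever $A$ is a commutative monoid, that is, a set with an associative and commutative addition and a neutral element $0$. Apart from finiteness, nothing more about $A$ was used to show that solvability is equivalent to (1). We therefore have the following.

*Corollary 2:* Let $m\ge 3$, and let the messages and the edge values lie in a finite commutative monoid $A$. Then $\mathcal{S}_m$ has a solution if and only if $(m-1)a=a$ for all $a\in A$.

For example, take $A$ to be $\mathbb{F}_q$ under multiplication. Then $\mathcal{S}_m$ can deliver the *product* of its messages if and only if $a^{m-1}=a$ for all $a$, that is, if and only if $q-1$ divides $m-2$.

The network $\mathcal{S}_m$ spends one terminal on each bottleneck in order to force (3). A single terminal can serve many bottlenecks if their pairs of sources are disjoint, and this leads to a second family of networks.

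For $n\ge1$, the network $\mathcal{T}_n$ has terminals $t_1,t_2,t_3,t_4$ and the $3n+1$ sources

$$x_1,\dots,x_n,\qquad y_0,y_1,\dots,y_n,\qquad z_1,\dots,z_n.$$

Consider the following three families, each consisting of $n$ disjoint pairs of sources:

$$\begin{aligned}
M_1&=\{\{x_i,y_{i-1}\}:1\le i\le n\},\\
M_2&=\{\{x_i,y_i\}:1\le i\le n\},\\
M_3&=\{\{x_i,z_i\}:1\le i\le n\}.
\end{aligned}$$

For $c=1,2,3$, the network has

- a bottleneck from each pair in $M_c$ to $t_c,t_4$, and
- a direct edge to $t_c$ from each of the $n+1$ sources that lie in no pair of $M_c$.

In total there are $3(5n+n+1)=18n+3$ edges.

*Theorem 3:* Let $\mathcal{P}$ be a nonempty finite set of primes, and let $n+1=\prod_{p\in\mathcal{P}}p$. If the characteristic of $\mathbb{F}_q$ lies in $\mathcal{P}$, then the four-terminal network $\mathcal{T}_n$ has a linear solution of every block length. Otherwise it has no solution of any block length, linear or not.

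**Proof:** Suppose that there is a solution. Choose a pair in $M_c$, and let all sources outside it hold $0$. Since the pairs in $M_c$ are disjoint, the chosen sources reach $t_c$ only through their own bottleneck. So (2) holds for this bottleneck, and hence so does (3).

Fix $a\in A$ and compare two inputs. In the first, the sources $x_i$ hold $a$ and the rest hold $0$. In the second, the sources $x_i$ hold $0$ and the rest hold $a$. Every pair contains exactly one of the $x_i$, so by (3) the terminal $t_4$ receives the same values for both inputs. Hence $na=(2n+1)a$, or $(n+1)a=0$. As $a$ is arbitrary, the characteristic lies in $\mathcal{P}$.

Conversely, suppose that $n+1=0$ in $\mathbb{F}_q$. Write $X_i,Y_i,Z_i$ for the messages of $x_i,y_i,z_i$. Let the sources send their messages, and let every other node except $t_4$ add what it receives. Then $t_1,t_2,t_3$ output the sum. For $1\le i\le n$, the terminal $t_4$ receives $X_i+Y_{i-1}$, $X_i+Y_i$ and $X_i+Z_i$. It can therefore form the linear combination

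$$\sum_{i=1}^n\big[(X_i+Z_i)+i\,(Y_{i-1}-Y_i)\big]=\sum_{i=1}^n(X_i+Z_i)+Y_0+\dots+Y_{n-1}-nY_n .$$

Since $-n=1$, this is the sum of all the messages. □

With $d=\prod_{p\in\mathcal{P}}p$, the network of Theorem 1 has $d+2$ terminals and $(d+1)(d+5)$ edges. That of Theorem 3 has four terminals and $18d-15$ edges, at the cost of $3d-2$ sources in place of $d+2$.

## IV. DISCUSSION

The dependence of $\mathcal{S}_m$ on the characteristic has a direct explanation. Once the first $m-1$ terminals decode correctly, the last one cannot tell one copy of a message at $s_m$ from $m-1$ copies at the other sources.

The unit capacity enters only in the passage from (2) to (3), which takes the place of the matrix inversions in [5]. That step needs the edges and the messages to have alphabets of the same size. The argument therefore does not bound the capacity away from one, for which the counting methods of [7]–[9] remain the appropriate tools.

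By [4], a network with at most two terminals is solvable over every finite field or over none. So the least number of terminals that realizes a given nonempty finite set of characteristics is three or four. We have not determined which.
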